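# Accelerating Proximal Bundle Methods by Scheduling the Inner Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant proximal parameter and a constant tolerance on the model error, the proximal bundle method (PBM) minimizes a composite convex objective in $\mathcal O(\epsilon^{-2/(1+\nu)})$ iterations, where $\nu$ is the Hölder smoothness exponent. We show that the tolerance alone can accelerate the method. If a logarithmic number of aggregate cuts is kept across serious steps, then a predetermined, recursive tolerance sequence lowers the exponent for every $\nu\in(0,1)$ and every fixed proximal parameter. For $\nu\ge 2/3$, the total complexity, null steps included, is $\mathcal O(\epsilon^{-1})$. This equals the iteration count of the exact proximal point method and is optimal among all stopping rules. With a tuned but still constant proximal parameter, the complexity for smooth problems is $\mathcal O(\epsilon^{-7/9})$, which no predetermined stepsize schedule attains for gradient descent. No momentum or extrapolation is used. We also prove that every constant tolerance needs $\Omega(\epsilon^{-2/(1+\nu)})$ iterations, even when all cuts are stored.

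## 1 Introduction

We study the convex problem
$$
\min_{x\in\mathbb R^n}F(x):=f(x)+h(x), \tag{1}
$$
where $h$ is closed, proper and convex, and the convex function $f:\mathbb R^n\to\mathbb R$ satisfies
$$
\|\nabla f(x)-\nabla f(y)\|\le L_\nu\|x-y\|^\nu\qquad\forall x,y \tag{2}
$$
for some $\nu\in[0,1]$ and $L_\nu>0$. For $\nu=0$, $\nabla f$ stands for any subgradient. We assume that the solution set $X^\star$ is nonempty and write $F^\star$ for the optimal value.

A PBM replaces $f$ by a lower model and takes a proximal step on that model from a center $y_k$. A test then decides whether the trial point becomes the new center (a *serious step*) or only refines the model (a *null step*). Liao and Zheng [1] isolate the null steps as a subroutine, `ProxBundle`, whose convergence does not depend on the test. They propose to stop it once the model error $e_j$ satisfies
$$
e_j\le\epsilon_k, \tag{3}
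$$
where $\{\epsilon_k\}$ is prescribed. For $\epsilon_k\equiv\epsilon/2$ and any fixed proximal parameter $\rho$, they obtain the complexity $\mathcal O(\epsilon^{-2/(1+\nu)})$ of the universal primal gradient method [6].

Their analysis gives no reason to vary $\epsilon_k$. The outer error bound depends on the average tolerance, and the leading inner cost is convex in the tolerance, so a constant is the natural choice. However, that analysis treats each call of `ProxBundle` separately, while the cuts from an accurate call remain valid forever. We therefore ask: *can the tolerance sequence alone accelerate a PBM?*

We show that it can. Accurate calls produce cuts that keep later steps stable, so long runs of trial points can be accepted without any test. Repeating this on all time scales changes the complexity exponent.

### 1.1 Our contributions

**Table 1.** Exponent $a$ in the total complexity $\epsilon^{-a}$. The number $\gamma<1$ is given in Proposition 2 for every $\nu>0$.

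| Test | $\rho$ | General $\nu$ | $\nu=\frac12$ | $\nu=\frac23$ | $\nu=1$ |
|---|---|---|---|---|---|
| Descent test [1] | fixed | $\frac{3-\nu}{1+\nu}$ | $5/3$ | $7/5$ | $1$ |
| Constant tolerance [1] (tight by Theorem 2) | fixed or tuned | $\frac2{1+\nu}$ | $4/3$ | $6/5$ | $1$ |
| **Scheduled tolerance** | fixed | $\max\{1,\frac{2\gamma}{1+\nu}\}$ | $6/5$ | $1$ | $1$ |
| **Scheduled tolerance** | tuned constant | $\frac2{3+\nu-2\gamma}$ | $20/17$ | $1$ | $7/9$ |
| Lower bound for all tests (Theorem 2) | fixed | $\max\{1,\frac{2(1-\nu)}{1+\nu}\}$ | $1$ | $1$ | $1$ |

We first prove a monotonicity property of the model proximal values that holds under every stopping rule once aggregate cuts are retained (Lemma 1). It lets us join two blocks of serious steps across a gap of untested steps (Lemma 3).

We then apply this operation recursively to construct the schedule (Theorem 1). The ratios $\epsilon_k/\epsilon$ form a fixed sequence that depends only on a lower bound $\nu_0\le\nu$. They do not involve $L_\nu$, $\rho$, or the distance to $X^\star$. Among the first $N$ serious steps, only $\mathcal O(N^\gamma)$ are tested.

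Finally, we prove lower bounds (Theorem 2). They show that constant tolerances cannot give these rates, and that our fixed-$\rho$ rate is optimal for $\nu\ge2/3$. We do not determine the optimal exponent for $0<\nu<2/3$ or for tuned $\rho$.

### 1.2 Related work

Complexity bounds for the classical descent test are due to Kiwiel [2] and Díaz and Grimmer [3]. Liang and Monteiro [4, 5] use tests with an absolute tolerance. To our knowledge, the bound in [1] was the best available under (2) for a PBM with constant $\rho$ and no extrapolation. Faster bundle methods change the query points through Nesterov-type acceleration [7, 8, 9]. Lin and Zhang [8] also prove a benefit of retaining more cuts, under piecewise smoothness and quadratic growth.

Tolerance sequences for the proximal point method (PPM) go back to Rockafellar [10]. Later work optimizes the inner effort against a given error bound [11] or designs the outer method for a given error model [12]. Our gain has a different source, namely the reuse of lower bounds between subproblems.

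The recursive form of our schedule comes from the silver stepsizes of Altschuler and Parrilo [13] and the concatenation rules in [14, 15]. The certificate in Section 3.2 is an analogue of the primitive schedules of Zhang and Jiang [14]. Those results use exact gradients of smooth functions and prescribed long steps. Here the stepsize is constant, the directions taken in a gap are not under our control, and the accuracy of every tested step must be paid for.

### 1.3 Paper outline

Section 2 recalls the algorithm and its inner-loop rates. Section 3 studies blocks of serious steps. Section 4 constructs the schedule and bounds its complexity. Section 5 states the lower bounds, and Section 6 concludes. The appendices verify the schedule parameters and prove the lower bounds.

## 2 Preliminaries

Fix $y_0\in\operatorname{dom}F$ and a positive $d\ge\operatorname{dist}(y_0,X^\star)$. We use the quantities
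$$
r:=\frac{1-\nu}{1+\nu},\qquad N:=\frac{\rho d^2}{\epsilon},\qquad K:=\Big(\frac{L_\nu d^{1+\nu}}{\epsilon}\Big)^{\frac2{1+\nu}}.
$$
Thus $N$ is the complexity of the exact PPM, $K$ is the leading term in [1, Theorem 3], and $K/N=L_\nu^{1+r}/(\rho\epsilon^r)$.

### 2.1 The PBM with an absolute error test

The following method is [1, Algorithm 4], with the value $\epsilon_k=+\infty$ allowed.

> **Algorithm 1.** For $k=0,1,\dots$, set $z_0=y_k$ and repeat for $j=0,1,\dots$:
>
> 1. Construct a convex model $f_j:\mathbb R^n\to\mathbb R$.
> 2. Compute $z_{j+1}=\arg\min_x\{f_j(x)+h(x)+\frac\rho2\|x-y_k\|^2\}$.
> 3. If $e_j:=f(z_{j+1})-f_j(z_{j+1})\le\epsilon_k$, set $y_{k+1}=z_{j+1}$ and go to step $k+1$.

We call outer step $k$ *tested* if $\epsilon_k<\infty$. An untested step takes one iteration. Complexity means the total number of inner iterations, each of which makes one oracle call. The optimal value in line 2 is called a *model proximal value*.

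**Assumption 1** ([1]). Every model satisfies $f(z_j)+\langle\nabla f(z_j),\cdot-z_j\rangle\le f_j\le f$. For $j\ge1$, it also satisfies $f_j\ge f_{j-1}(z_j)+\langle a_j,\cdot-z_j\rangle$, where $a_j\in\partial f_{j-1}(z_j)$ and $\rho(y_k-z_j)-a_j\in\partial h(z_j)$.

**Proposition 1** ([1, Lemmas 1–3 and Corollary 2]). *Suppose (2) and Assumption 1 hold, and run an inner loop without stopping. Its model proximal values are nondecreasing. Let $\delta_0$ be $\min_x\{F(x)+\frac\rho2\|x-y_k\|^2\}$ minus the first of these values. Then $0\le\delta_0\le L_\nu\|z_1-z_0\|^{1+\nu}$, and*
$$
e_{j+1}\le\frac{L_1}{\rho}\Big(1+\frac\rho{L_1}\Big)^{-j}\delta_0\qquad(\nu=1,\ j\ge0), \tag{4}
$$
$$
\min_{t<j\le2t}e_j\le\max\Big\{\delta_0e^{-t/2},\Big(\frac{4L_\nu^{1+r}}{(1-\nu)\rho t}\Big)^{1/r}\Big\}\qquad(\nu<1,\ t\ge1). \tag{5}
$$

### 2.2 Memory across serious steps

Let $\widehat F_k=f_j+h$ be the last model of outer step $k$. Define
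$$
m_k:=\widehat F_k(y_{k+1})+\tfrac\rho2\|y_{k+1}-y_k\|^2,\qquad
\ell_k(x):=\widehat F_k(y_{k+1})+\rho\langle y_k-y_{k+1},x-y_{k+1}\rangle.
$$
Optimality of $y_{k+1}$ gives $\ell_k\le\widehat F_k\le F$. Expanding squares gives
$$
\ell_k(x)=m_k+\tfrac\rho2\|x-y_{k+1}\|^2-\tfrac\rho2\|x-y_k\|^2. \tag{6}
$$

**Assumption 2.** Every model in outer step $k$ satisfies $f_j+h\ge\frac1{k-a}\sum_{i=a}^{k-1}\ell_i$ for $0\le a<k$.

The full cutting-plane model, which keeps all oracle cuts, satisfies both assumptions. Remark 1 shows that $\mathcal O(\log k)$ cuts suffice for our results. Both assumptions are in force throughout Sections 3 and 4.

## 3 Convergence of serious steps with retained cuts

### 3.1 Basic inequalities

For integers $a\ge0$ and $t\ge1$, let
$$
J_a(t):=\sum_{k=a}^{a+t-1}\big(F(y_a)-m_k\big),\qquad \sigma_a(t):=\frac{J_a(t)}{t^2}.
$$
For a linear objective, $\sigma_a(t)=\|\nabla F\|^2/(2\rho)$. In general, $\sigma_a(t)$ acts as a squared slope measured over $t$ steps. Comparing with an earlier iterate in this way is a standard device in last-iterate analysis [16].

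**Lemma 1** (Monotonicity). *For any tolerances, $J_a(t)\ge\frac\rho2\|y_{a+t}-y_a\|^2$. Moreover, every model proximal value $m$ in outer step $a+t$ satisfies*
$$
F(y_a)-m\le\Big(\frac2t+\frac1{t^2}\Big)J_a(t). \tag{7}
$$
*Consequently, $\sigma_a(t)$ is nonnegative and nonincreasing in $t$.*

*Proof.* Let $\bar\ell=\frac1t\sum_{k=a}^{a+t-1}\ell_k$ and $v=y_{a+t}-y_a$. By (6),
$$
\bar\ell(x)=F(y_a)-\frac{J_a(t)}t+\frac\rho{2t}\big(\|x-y_{a+t}\|^2-\|x-y_a\|^2\big).
$$
The first claim is the inequality $\bar\ell(y_a)\le F(y_a)$. The function $\bar\ell+\frac\rho2\|\cdot-y_{a+t}\|^2$ is minimized at $y_{a+t}+v/t$. Hence Assumption 2 gives
$$
m\ge F(y_a)-\frac{J_a(t)}t-\Big(\frac1t+\frac1{t^2}\Big)\frac\rho2\|v\|^2,
$$
and the first claim yields (7). Taking $m=m_{a+t}$ gives $J_a(t+1)\le(1+1/t)^2J_a(t)$. ∎

### 3.2 Certified blocks

A *block* $[c,b)$ consists of the outer steps $c,\dots,b-1$ and has length $H=b-c$. For an integer $\tau\ge1$ and a number $E\ge0$, we call the block *$(\tau,E)$-certified* if
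$$
H^2\sigma_b(\tau)\le\sum_{k=c}^{b-1}\big(m_k-F(y_b)\big)+E. \tag{8}
$$
Since $\sigma_b\ge0$, the certificate bounds $F(y_b)$ by the average of the $m_k$ plus $E/H$. It also limits how far the model values can fall during the $\tau$ steps after the block.

**Lemma 2** (Short blocks). *If every step of a block of length $H$ has tolerance $\eta<\infty$, then the block is $(\tau,2H^3\eta)$-certified for every $\tau\ge1$.*

*Proof.* Put $D_i=\frac\rho2\|y_{i+1}-y_i\|^2$, $\alpha_i=F(y_i)-m_i$ and $\beta_i=m_i-F(y_{i+1})$. Let $c\le i<b$. Lemma 1 gives $\alpha_i\ge D_i$, and the test gives $\beta_i\ge D_i-\eta$. Since $\widehat F_{i+1}\ge\ell_i$,
$$
m_{i+1}\ge\ell_i(y_{i+1})-D_i\ge F(y_{i+1})-\eta-D_i.
$$
Thus $D_{i+1}\le\alpha_{i+1}\le D_i+\eta$, and so $\alpha_b\le D_i+H\eta$. It follows that $\alpha_i$ and $\beta_i$ are both at least $\alpha_b-2H\eta$.

Now $m_k-F(y_b)=\beta_k+\sum_{i=k+1}^{b-1}(\alpha_i+\beta_i)$ is a sum of $2(b-k)-1$ such terms. Summing over $k$ gives $H^2$ terms, so the sum in (8) is at least $H^2\alpha_b-2H^3\eta$. Finally, $\alpha_b=\sigma_b(1)\ge\sigma_b(\tau)$. ∎

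### 3.3 Joining two blocks across a gap

For positive numbers $(p,g,q,\tau',\tau)$, set $w=g+q$ and
$$
\theta_0=-\frac qg,\qquad\theta_1=\frac{\tau'}{w+\tau'},\qquad\theta_2=\frac\tau{w+\tau},\qquad\theta_3=\frac{p+w}p.
$$
We call the tuple *admissible* if
$$
A:=\theta_1+\theta_2-\theta_0-\theta_3>0,\qquad
B:=(\theta_2-\theta_1)\theta_3^2-(\theta_3-\theta_0)\theta_2^2>0. \tag{9}
$$
Admissibility is an open condition and is invariant under scaling. It implies $\tau'<\tau$ and $\theta_0<\theta_1<\theta_2<\theta_3$.

**Lemma 3** (Key concatenation). *Let $(p,g,q,\tau',\tau)$ be an admissible tuple of integers. Suppose a block consists of three consecutive parts:*

1. *a $(g,E_1)$-certified block of length $p$;*
2. *$g$ steps with arbitrary tolerances;*
3. *a $(\tau',E_2)$-certified block of length $q$.*

*Then it is $\big(\tau,\,E_1+(p/g)^2E_2\big)$-certified.*

*Proof.* Let the first and third parts be $[c,a)$ and $[a+g,b)$, so that $b-a=w$ and $H=p+w$. Put
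$$
\zeta=F(y_a)-F(y_b),\qquad\Delta=\sigma_b(\tau')-\sigma_b(\tau)\ge0.
$$
Let $S_1$, $S_2$ and $S$ be the sums in (8) for the first part, the third part and the whole block. The definitions give
$$
S_2=q\zeta-J_a(w)+J_a(g),\qquad S=S_1+H\zeta-J_a(w),\qquad J_a(w+t)=J_a(w)+t\zeta+J_b(t). \tag{10}
$$
Define the polynomials
$$
P(t)=J_a(w)+\zeta t+\sigma_b(\tau')t^2,\qquad
Q(\theta)=\sigma_a(w)(1-\theta)^2+\frac\zeta w\theta(1-\theta)+\sigma_b(\tau')\theta^2.
$$
They satisfy $Q\big(t/(w+t)\big)=P(t)/(w+t)^2$ for $t\ne-w$. The points $\theta_0,\theta_1,\theta_2,\theta_3$ correspond to $t=-q,\tau',\tau,-H$.

By (10), the certificate of the third part reads $P(-q)\le J_a(g)+E_2$, that is,
$$
Q(\theta_0)\le\sigma_a(g)+E_2/g^2. \tag{11}
$$
Also by (10), $Q(\theta_1)=\sigma_a(w+\tau')$ and $Q(\theta_2)-\theta_2^2\Delta=\sigma_a(w+\tau)$. Lemma 1 therefore gives
$$
Q(\theta_2)-\theta_2^2\Delta\le Q(\theta_1)\le\sigma_a(g). \tag{12}
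$$
Write $Q[x,y]$ for the slope of the secant of $Q$ through $x$ and $y$. From (12) and $B>0$,
$$
Q[\theta_1,\theta_2]\le\frac{\theta_2^2\Delta}{\theta_2-\theta_1}\le\frac{\theta_3^2\Delta}{\theta_3-\theta_0}.
$$
Since $Q$ has degree at most two, $Q[x,y]=Q'((x+y)/2)$.

**Case 1: $Q$ is convex.** Since $A>0$, we have $Q[\theta_0,\theta_3]\le Q[\theta_1,\theta_2]$. Hence $Q(\theta_3)\le Q(\theta_0)+\theta_3^2\Delta$.

**Case 2: $Q$ is concave.** Then $Q[\theta_1,\theta_3]\le Q[\theta_1,\theta_2]$. Since $0<\theta_3-\theta_1<\theta_3-\theta_0$, we get $Q(\theta_3)\le Q(\theta_1)+\theta_3^2\Delta$.

By (11) and (12), both cases give
$$
Q(\theta_3)-\theta_3^2\Delta\le\sigma_a(g)+E_2/g^2.
$$
Multiply by $p^2$. By (10), the left side becomes $P(-H)-H^2\Delta=H^2\sigma_b(\tau)+S_1-S$. By the certificate of the first part, the right side becomes at most $S_1+E_1+(p/g)^2E_2$. This proves (8). ∎

## 4 Proximal bundle methods with scheduled tolerances

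### 4.1 Analysis outline

Lemma 3 adds $g$ steps at the cost of one iteration each. In return, it multiplies the error of the last part by $(p/g)^2$, so that part needs smaller tolerances. By (5), tolerance $\eta$ costs about $\eta^{-r}$ iterations. When $\nu>0$ we have $r<1$, and suitable proportions $p:g:q$ make the saving exceed the extra cost. Recursion turns this constant-factor gain into a smaller exponent.

We use two types of blocks. A left part needs a certificate whose parameter $\tau$ equals the gap length, while a right part may use a different ratio $\tau/H$.

### 4.2 Construction of the schedule

Let $\kappa_1,\kappa_2\in(0,1)$ and $\xi_1,\xi_2>0$. Put $p_i=\xi_i/\kappa_1$ and $R_i=p_i+\xi_i+1$. Given $\nu_0\in(0,1]$ and $\gamma\in(1/2,1)$, we call these parameters a *$(\nu_0,\gamma)$-design* if both tuples $(p_i,\xi_i,1,\kappa_2,\kappa_iR_i)$ are admissible and, for $c_1=1$ and some $c_2>0$,
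$$
p_i^\gamma+c_2\kappa_1^{-(1-\nu_0)}<c_iR_i^\gamma,\qquad i=1,2. \tag{13}
$$

**Proposition 2.** *For every $\nu_0\in(0,1]$ there is a design with*
$$
\gamma=1-\frac{\nu_0}{6\log(4/\nu_0)}.
$$
*There are also designs with $(\nu_0,\gamma)=(\frac12,\frac9{10})$, $(\frac23,\frac56)$ and $(1,\frac57)$.*

The proof is in Appendix A. Fix a design. For $i\in\{1,2\}$ and an integer $H$, let
$$
p=\lfloor Hp_i/R_i\rfloor,\qquad g=\lceil\kappa_1p\rceil,\qquad q=H-p-g.
$$
As $H\to\infty$, $(p,g,q)/H$ tends to $(p_i,\xi_i,1)/R_i$. Since (9) and (13) are strict, we can fix an integer $H_0\ge1$ such that the following hold for all $H>H_0$ and both $i$:

- $p,g,q\ge1$, and $\max\{p,q\}/H$ is bounded away from $1$;
- the tuple $(p,g,q,\lceil\kappa_2q\rceil,\lceil\kappa_iH\rceil)$ is admissible;
- $p^\gamma+c_2\kappa_1^{-(1-\nu_0)}q^\gamma\le c_iH^\gamma$.

Define patterns $\mathcal B_i(H)$ of $H$ steps recursively. If $H\le H_0$, then $\mathcal B_i(H)$ is a *leaf*, made of $H$ tested steps with a common tolerance. Otherwise,
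$$
\mathcal B_i(H)=\big[\ \mathcal B_1(p),\ \ g\text{ untested steps},\ \ \mathcal B_2(q)\ \big].
$$
A leaf $v$ has weight $\omega_v=\kappa_1^{-2j}$, where $j$ is the number of times the path from the root to $v$ enters a right part. Let $W_i(H)=\sum_v\omega_v^{(1-\nu_0)/2}$, summed over the leaves of $\mathcal B_i(H)$.

**Lemma 4.** *A block that follows $\mathcal B_i(H)$, with tolerance $\eta_v$ in leaf $v$, is $\big(\lceil\kappa_iH\rceil,\,2H_0^3\sum_v\omega_v\eta_v\big)$-certified. Moreover, $W_i(H)\le c_iH^\gamma/\min\{1,c_2\}$.*

*Proof.* We use induction on $H$. For a leaf, apply Lemma 2 and note that $W_i(H)=1$. For $H>H_0$, the first claim follows from Lemma 3, because $g=\lceil\kappa_1p\rceil$ and $(p/g)^2\le\kappa_1^{-2}$. The second follows from $W_i(H)=W_1(p)+\kappa_1^{-(1-\nu_0)}W_2(q)$ and the choice of $H_0$. ∎

> **Tolerance schedule.** Run consecutive *epochs* $\mathcal B_1(H)$ with $H=1,2,4,\dots$. Untested steps have $\epsilon_k=+\infty$. In the epoch of length $H$, the steps of leaf $v$ have tolerance
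> $$
> \eta_v=\frac{H\,\omega_v^{-(1+\nu_0)/2}}{4H_0^3\,W_1(H)}\;\epsilon. \tag{14}
> $$

### 4.3 Complexity for Hölder-smooth functions

Apart from $d$, the initial point enters our bound only through the logarithm of
$$
\Theta_\rho:=\max_x\Big\{h(y_0)-h(x)-\langle\nabla f(y_0),x-y_0\rangle-\frac\rho2\|x-y_0\|^2\Big\}.
$$
For $h\equiv0$, this equals $\|\nabla f(y_0)\|^2/(2\rho)$. Put $\Lambda=\log(2+N+K+\Theta_\rho/\epsilon)$.

**Theorem 1** (Overall complexity). *Run Algorithm 1 with the schedule of a $(\nu_0,\gamma)$-design. Suppose (2) holds with $\nu\in[\nu_0,1]$, and let $N\ge1$. Then $F(y_k)-F^\star\le\epsilon$ for some $k\le2N+1$, and only $\mathcal O(N^\gamma)$ of the preceding outer steps are tested. The total number of iterations satisfies*
$$
T_{\rm total}\le C\times
\begin{cases}
N+N^\gamma\Lambda+KN^{-\frac{2(1-\gamma)}{1+\nu}}, & \nu<1,\\[2pt]
N+N^\gamma\Lambda+KN^{-(1-\gamma)}\Lambda, & \nu=1,
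\end{cases} \tag{15}
$$
*where $C$ depends only on the design and on $\nu$.*

*Proof.* The constant $C$ may change from line to line.

**Outer loop.** By (14), $2H_0^3\sum_v\omega_v\eta_v=H\epsilon/2$. Lemma 4 shows that each epoch $[c,b)$ satisfies
$$
H\big(F(y_b)-F^\star-\epsilon/2\big)\le\sum_{k=c}^{b-1}(m_k-F^\star).
$$
Let $x^\star$ be the projection of $y_0$ onto $X^\star$. Summing (6) at $x^\star$ shows that $\sum_{k<t}(m_k-F^\star)\le\rho d^2/2=N\epsilon/2$ for every $t$.

Take the fewest epochs whose total length is at least $N$. That length is at most $2N+1$. Adding their inequalities shows that one of their endpoints has $F(y_b)-F^\star\le\epsilon$. Since $\omega_v\ge1$, an epoch has at most $H_0W_1(H)\le CH^\gamma$ tested steps. These epochs therefore contain at most $CN^\gamma$ tested steps.

**Initial gaps.** Let $m$ be the first model proximal value in outer step $k\ge1$. Evaluating the true proximal objective at $y_0$ and applying Lemma 1 gives
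$$
\delta_0\le F(y_0)+\frac\rho2\|y_k-y_0\|^2-m\le(k+1)^2\sigma_0(k)\le(k+1)^2\big(F(y_0)-m_0\big).
$$
All model proximal values in step $0$ are at least $F(y_0)-\Theta_\rho$, by the first cut and Proposition 1. Thus $\delta_0\le(k+1)^2\Theta_\rho$ in every step $k\ge0$.

The recursion tree of an epoch has depth $\mathcal O(\log H)$, so $\omega_v\le CH^C$ and $\epsilon/\eta_v\le CH^C$. Hence $\log_+(\delta_0/\epsilon_k)\le C\Lambda$ at all tested steps under consideration, where $\log_+=\max\{0,\log\}$.

**Inner loop for $\nu=1$.** We have $L_1/\rho=K/N$ and $1/\log(1+\rho/L_1)\le1+K/N$. By (4), a tested step takes at most $C(1+K/N)\Lambda$ iterations. Multiplying by $CN^\gamma$ and adding the untested steps proves (15).

**Inner loop for $\nu<1$.** By (5), a step in leaf $v$ takes at most $C\big(\Lambda+(K/N)(\epsilon/\eta_v)^r\big)$ iterations. The condition $\nu\ge\nu_0$ gives $r(1+\nu_0)\le1-\nu_0$. Therefore, in one epoch,
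$$
\sum_v\Big(\frac\epsilon{\eta_v}\Big)^r
\le C\Big(\frac{W_1(H)}H\Big)^r\sum_v\omega_v^{(1-\nu_0)/2}
\le CH^{\gamma(1+r)-r}.
$$
The exponent is positive because $\gamma>1/2$. The sum over all epochs is thus at most $CN^{\gamma(1+r)-r}$. Multiplying by $H_0K/N$ gives $CKN^{-(1-\gamma)(1+r)}$. The terms involving $\Lambda$ contribute $CN^\gamma\Lambda$, and the untested steps contribute at most $2N+1$. ∎

**Corollary 1.** *In the setting of Theorem 1, the following hold as $\epsilon\downarrow0$.*

1. *For any fixed $\rho>0$, $T_{\rm total}=\mathcal O\big(\epsilon^{-\max\{1,\,2\gamma/(1+\nu)\}}\big)$. In particular, a single schedule gives $\mathcal O(\epsilon^{-1})$ for all $\nu\in[2/3,1]$.*
2. *For the constant parameter $\rho=\epsilon d^{-2}K^{(1+\nu)/(3+\nu-2\gamma)}$, the complexity $\mathcal O\big(\epsilon^{-2/(3+\nu-2\gamma)}\big)$ is attainable. In particular, $\mathcal O(\epsilon^{-7/9})$ is attainable for $\nu=1$.*

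*Proof.* The quantity $\Theta_\rho$ is nonincreasing in $\rho$. For $\rho<1$, let $x$ attain $\Theta_\rho$. Using the point $y_0+\rho(x-y_0)$ in the definition of $\Theta_1$ gives $\Theta_1\ge\rho\Theta_\rho$, by convexity of $h$. Hence $\Lambda=\mathcal O(\log(1/\epsilon))$ in both parts, and $N^\gamma\Lambda=\mathcal O(N)$.

Part 1 now follows from (15) and the $(\frac23,\frac56)$-design. In part 2, the choice of $\rho$ makes $N=KN^{-2(1-\gamma)/(1+\nu)}$. For $\nu=1$, construct the schedule with a slightly smaller exponent than $\gamma$, which the strict inequalities (13) permit. This absorbs the remaining factor $\Lambda$. The value $\gamma=5/7$ gives the exponent $7/9$. ∎

**Remark 1** (Bundle size). The proofs use Assumption 2 for only $\mathcal O(\log(k+2))$ values of $a$ at step $k$. Two of them are $a=0$ and $a=k-1$. In addition, a block $[c,b)$ of the recursion uses its own endpoint and the endpoint of its left part, and only while $c\le k<b+(b-c)$.

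The relevant blocks with length in $[2^i,2^{i+1})$ lie in an interval of length $\mathcal O(2^i)$ around $k$. Each step belongs to $\mathcal O(1)$ blocks of that size, because lengths shrink geometrically down the tree. So there are $\mathcal O(1)$ relevant blocks per scale, and none is longer than $k+1$. Each required inequality is enforced by one affine cut, the running average of the final aggregate cuts of $f$ since step $a$. □

### 4.4 Comparison with the state-of-the-art rates

For fixed $\rho$, Theorem 1 divides the leading term $K$ of [1, Theorem 3] by a positive power of $N$. For $\nu\ge2/3$, the average number of null steps per serious step stays bounded as $\epsilon\downarrow0$. The corresponding bound in [1] grows like $\epsilon^{-r}$. In exchange, we need logarithmically many extra cuts and a lower bound on $\nu$.

For smooth problems, the optimal exponent for gradient descent with predetermined stepsizes is $\log_{1+\sqrt2}2\approx0.7864$ [13, 17, 18]. Our exponent $7/9\approx0.7778$ is smaller. There is no contradiction, since a PBM combines past gradients and uses function values. Methods with extrapolation remain faster, with the optimal exponent $2/(1+3\nu)$ [6, 7]. Our results concern exponents, and we have not optimized the constants.

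## 5 Lower bounds for constant tolerances and general tests

A *stopping rule* is any way of deciding when line 3 of Algorithm 1 accepts the trial point. We count the iterations until some trial point is $\epsilon$-optimal.

**Theorem 2.** *Let $\nu\in[0,1]$ and $L_\nu,d,\rho,\epsilon>0$ with $K\ge10^4$. Let $h\equiv0$ and use the full cutting-plane model. In each statement below, the instance satisfies (2) and $\operatorname{dist}(y_0,X^\star)\le d$, its dimension is unrestricted, and the implied constant is absolute.*

1. *There is an instance on which every stopping rule needs $\Omega\big(N+K\max\{1,N\}^{-2\nu/(1+\nu)}\big)$ iterations.*
2. *For each $\eta\in(0,\infty]$, there is an instance on which the tolerance $\epsilon_k\equiv\eta$ needs $\Omega(K)$ iterations.*

The proof is in Appendix B. Part 1 shows that Corollary 1(1) is optimal for $\nu\ge2/3$, and that no stopping rule lowers the exponent at $\nu=0$. Part 2 holds for every $\rho$ and for a model that satisfies Assumption 2. Thus memory and tuning of the constants do not by themselves give the rates of Corollary 1. The variation of the tolerance is necessary.

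## 6 Conclusion

When cuts are kept across serious steps, the timing of accurate inner solves affects the complexity exponent of a PBM. A recursive tolerance schedule improves on every constant tolerance, and for $\nu\ge2/3$ it brings the total cost down to the iteration count of the exact PPM. For fixed $\rho$, Theorem 2 rules out the rate $\mathcal O(\epsilon^{-1})$ for the full cutting-plane method when $\nu<1/3$. The threshold for this rate therefore lies in $[1/3,2/3]$, and its value remains open.

## Appendix A. Proof of Proposition 2

**General $\nu_0$.** Take $\xi_1=\xi_2=\xi:=\nu_0/4$, $\kappa_1=\kappa_2=\kappa:=1-\xi$ and $c_2=1$. Write $p=\xi/\kappa\le1/3$, $R=1+p+\kappa p$ and $w=1+\xi$.

For the tuple $(p,\xi,1,\kappa,\kappa R)$, direct substitution gives
$$
\theta_0+\theta_3=\kappa=2\theta_1<\theta_1+\theta_2,\qquad
\frac{(\theta_3-\theta_0)\theta_2^2}{(\theta_2-\theta_1)\theta_3^2}=\frac{w+\kappa}{w+\kappa R}<1.
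$$
Hence the tuple is admissible.

Let $s=1-\gamma=\nu_0/(6\log(4/\nu_0))$. Using $1/\kappa=1+p$, $p\ge\nu_0/4$ and $R\le1+2p\le5/3$, we obtain
$$
\kappa^{-(1-\nu_0)}\le1+(1-\nu_0)p,\qquad p^\gamma\le pe^{\nu_0/6}\le p+0.19\,\nu_0p,
$$
$$
R^\gamma\ge R-sR\log R\ge R-\tfrac{10}3sp\ge R-0.41\,\nu_0p.
$$
Therefore $R^\gamma-p^\gamma-\kappa^{-(1-\nu_0)}\ge(0.75-0.19-0.41)\nu_0p>0$, which is (13).

**The three special designs.** We use two parameter sets. The values of $A$ and $B$ in (9), rounded to four decimals, are as follows.

| Set | $(\kappa_1,\kappa_2,\xi_1,\xi_2)$ | $(A,B)$ for $i=1$ | $(A,B)$ for $i=2$ |
|---|---|---|---|
| I | $(1/2,\ 3/4,\ 0.69,\ 0.8)$ | $(0.0080,\ 0.0021)$ | $(0.0053,\ 0.1592)$ |
| II | $(1/3,\ 0.7,\ 1.05,\ 1.45)$ | $(0.0143,\ 0.0084)$ | $(0.0089,\ 0.0883)$ |

The two sides of (13), with the same rounding, are as follows.

| $(\nu_0,\gamma)$ | Set | $c_2$ | $i=1$ | $i=2$ |
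|---|---|---|---|---|
| $(1/2,\ 9/10)$ | I | $0.98$ | $2.7222<2.7443$ | $2.9125<2.9482$ |
| $(2/3,\ 5/6)$ | I | $0.98$ | $2.5426<2.5465$ | $2.7142<2.7172$ |
| $(1,\ 5/7)$ | II | $0.976$ | $3.2455<3.2466$ | $3.8340<3.8379$ |

Every margin exceeds the rounding error. ∎

## Appendix B. Proof of Theorem 2

We use a maximum of linear functions, as in [19], and smooth it by infimal convolution, as in [20]. See [21] for lower bounds specific to regularized cutting planes in the nonsmooth case. In our construction, consecutive slopes are negatively correlated. This keeps the trial points away from the smoothed regions.

### B.1 A chain function

Let $M>0$ and $\mu\ge0$, and let $S,T\ge1$ be integers. Choose vectors $u_{-1},u_0,\dots,u_T$ with $\|u_i\|^2=M^2$, $\langle u_i,u_{i+1}\rangle=-M^2/4$, and all other inner products zero. They exist because this Gram matrix has all eigenvalues at least $M^2/2$. With $\lambda=1/(20\rho S)$, define
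$$
\phi(x)=\max\{-\mu,\langle u_0,x\rangle,\dots,\langle u_T,x\rangle\},\qquad
\psi(x)=\min_{x'}\Big\{\phi(x')+\frac{\|x'-x\|^2}{2\lambda}\Big\},\qquad
y_0=-\frac{u_{-1}}{4\rho S}.
$$
The gradient of $\psi$ is bounded by $M$ and is $1/\lambda$-Lipschitz. The point $x^\star=-2\mu M^{-2}\sum_{i=0}^Tu_i$ satisfies $\langle u_i,x^\star\rangle\le-\mu$ for $0\le i\le T$, so it minimizes $\psi$ with value $-\mu$. The Hölder constant $L(\psi)$ and the two points satisfy
$$
L(\psi)\le(2M)^{1-\nu}(20\rho S)^\nu,\qquad\|y_0\|=\frac M{4\rho S},\qquad\|x^\star\|\le\frac{2\mu\sqrt{T+1}}M. \tag{16}
$$

**Lemma 5.** *Run the full cutting-plane method on $\psi$ with any stopping rule. Put $x_0=y_0$ and number all trial points consecutively as $x_1,x_2,\dots$. Suppose that no outer step contains more than $S$ of the first $T$ iterations. Then $\nabla\psi(x_i)=u_i$ and $\psi(x_i)>0$ for $0\le i\le T$.*

*Proof.* Put $\bar c=M^2/(4\rho S)$. We prove by induction that
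$$
x_i=-\sum_{l=-1}^{i-1}a_lu_l,\qquad a_l\ge0,\qquad\frac1{4\rho S}\le a_{i-1}\le\frac1\rho,\qquad\langle u_l,x_i\rangle\le-\bar c\quad(0\le l<i), \tag{17}
$$
where the coefficients depend on $i$. This holds for $i=0$.

First we show that (17) implies the claim at $x_i$. It gives
$$
\frac{\bar c}4\le\langle u_i,x_i\rangle\le\frac{M^2}{4\rho},\qquad\langle u_l,x_i\rangle=0\quad(l>i). \tag{18}
$$
Let $x'=x_i-\lambda u_i$. Since $\lambda M^2=\bar c/5$, we have $\langle u_i,x'\rangle\ge\bar c/20\ge\langle u_l,x'\rangle$ for all $l\in\{0,\dots,T\}\setminus\{i\}$. Hence $u_i\in\partial\phi(x')$, and $x'$ attains the minimum that defines $\psi(x_i)$. It follows that $\nabla\psi(x_i)=u_i$, that $\psi(x_i)>0$, and that the cut at $x_i$ is $\langle u_i,\cdot\rangle-\lambda M^2/2$.

Now suppose (17) holds up to some $i<T$. The current center is a point $x_j$ with $j\le i$ and $i-j+1\le S$. By optimality,
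$$
x_{i+1}=x_j-\frac1\rho\sum_{l\in I}\pi_lu_l,
$$
where $\pi$ is a probability vector with support $I\subseteq\{0,\dots,i\}$. All cuts have the same constant term. So there is a number $c$ such that $\langle u_l,x_{i+1}\rangle\le-c$ for $0\le l\le i$, with equality on $I$. Summing these equalities gives
$$
\sum_{l\in I}\big(\langle u_l,x_j\rangle+c\big)=\frac1\rho\sum_{l'\in I}\pi_{l'}\sum_{l\in I}\langle u_l,u_{l'}\rangle\ge\frac{M^2}{2\rho}.
$$
Suppose $c<\bar c$. By (17), the terms on the left with $l<j$ are negative. By (18), the other terms sum to less than $M^2/(4\rho)+S\bar c=M^2/(2\rho)$. This is a contradiction, so $c\ge\bar c$.

The coefficients of $x_{i+1}$ are nonnegative, and the last one is $a_i=\pi_i/\rho\le1/\rho$. Finally, $-\bar c\ge\langle u_i,x_{i+1}\rangle\ge-M^2a_i$ gives $a_i\ge1/(4\rho S)$. This proves (17) for $i+1$. ∎

### B.2 Proof of part 1

We give one instance for each term and take the one with the larger bound.

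Let $s=6\epsilon/d$. On $\mathbb R$, define $\chi(v)=4sv^2/d$ for $|v|\le d/8$ and $\chi(v)=s(|v|-d/16)$ otherwise. Its Hölder constant is at most $48\epsilon/d^{1+\nu}\le L_\nu/2$, because $K\ge10^4$. Also $\chi(v)>\epsilon$ for $v\ge d/4$.

Start at $d/2$. As long as $k+1\le N/24$, every trial point in outer step $k$ equals $d/2-(k+1)s/\rho\ge d/4$. Hence more than $N/24$ iterations are needed, and at least one.

For the other term, let $\bar N=\max\{1,N\}$ and $T=\lfloor80^{-2}K\bar N^{-2\nu/(1+\nu)}\rfloor$. If $T=0$, the instance $\chi$ suffices. Otherwise, take $\psi$ with
$$
\mu=\epsilon,\qquad M=\frac{4\epsilon\sqrt{2T}}d,\qquad S=\Big\lceil\frac{3T}{\min\{1,N\}}\Big\rceil\ge T.
$$
Then $3T\bar N\epsilon/d^2\le\rho S\le4T\bar N\epsilon/d^2$. By (16), $\|y_0\|\le d/2$, $\|x^\star\|\le d/2$, and
$$
L(\psi)\le80\,\epsilon\,d^{-1-\nu}\,T^{(1+\nu)/2}\bar N^\nu\le L_\nu.
$$
Since $S\ge T$, Lemma 5 applies to every stopping rule. As $\min\psi=-\epsilon$, none of the first $T$ trial points is $\epsilon$-optimal. ∎

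### B.3 Proof of part 2

Let $\bar\eta=\min\{\eta,\epsilon\}$ and
$$
t=\Big\lfloor\frac{(L_\nu/120)^{1+r}}{\rho\,\bar\eta^{\,r}}\Big\rfloor.
$$
The number inside the floor is at least $120^{-2}K/N$. If $t=0$ or $N<10^4$, part 1 already gives $\Omega(K)$. We may therefore assume $t\ge1$ and $N\ge10^4$. Then $Nt=\Omega(K)$, and it suffices to prove a bound of order $Nt$.

Choose $M^2=\rho t\bar\eta/16$ and $S=3t$. By (16),
$$
L(\psi)\le60(\rho t)^{\frac{1+\nu}2}\bar\eta^{\frac{1-\nu}2}\le\frac{L_\nu}2,\qquad
\|y_0\|\le\frac1{48}\sqrt{\frac{\bar\eta}\rho}\le\frac d2.
$$
The function $\psi$ also satisfies (2) with exponent $0$ and constant $2M$. Every inner loop has $\|z_1-z_0\|\le M/\rho$, so Proposition 1 gives $\delta_0\le2M^2/\rho$ and
$$
\min_{t<j\le2t}e_j\le\frac{16M^2}{\rho t}=\bar\eta.
$$
Each outer step on $\psi$ thus takes at most $2t+1\le S$ iterations, and Lemma 5 applies.

**Case 1: $\eta\ge\epsilon$.** Take $\mu=\epsilon$ and $T=\lfloor Nt/256\rfloor-1$. By (16), $\|x^\star\|\le d/2$. By Lemma 5, none of the first $T$ trial points is $\epsilon$-optimal.

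**Case 2: $\eta<\epsilon$.** Take $\mu=0$, so that $x^\star=0$, and let $T=\lfloor Nt/10^4\rfloor$. Suppose the run on $\psi$ makes $k\ge1$ serious steps in its first $T$ iterations.

Each of these steps has $m_i\ge\psi(y_{i+1})-\eta\ge-\eta$. Summing (6) at $x=0$ gives $\|y_k\|^2\le\|y_0\|^2+2k\eta/\rho$. With the bound on $\|y_0\|$, this yields
$$
\|y_k-y_0\|^2\le4k\eta/\rho.
$$
On the other hand, $\rho(y_0-y_k)$ is a combination of $u_0,\dots,u_{T-1}$ with coefficients that sum to $k$. The eigenvalue bound on the Gram matrix and the Cauchy–Schwarz inequality give
$$
\|y_k-y_0\|^2\ge\frac{M^2k^2}{2\rho^2T}.
$$
Hence $k\le128T/t$, and so $k+1\le N/24$. The latter bound also holds if $k=0$.

Now take $f(x,v)=\psi(x)+\chi(v)$ and start at $(y_0,d/2)$. This function satisfies (2), and its minimizer $(0,0)$ is within distance $d$ of the start. While all trial points have $v\ge d/4$, all cuts have the same exact affine part in $v$. The $x$-components, model errors and acceptance decisions then agree with those of the run on $\psi$.

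By induction and the bound $k+1\le N/24$, this remains true for the first $T$ iterations. All of these trial points satisfy $f(x,v)-\min f\ge\chi(v)>\epsilon$. ∎
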